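\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=60pt]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,tikz}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{subsection}
\newtheorem{Theorem}[equation]{Theorem}
\newtheorem{Proposition}[equation]{Proposition}
\newtheorem{Lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[equation]{Example}
\theoremstyle{remark}
\newtheorem{Remark}[equation]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\tikzset{v/.style={circle,draw,fill=white,inner sep=0pt,minimum size=4.6mm,font=\scriptsize},
         w/.style={font=\scriptsize,inner sep=2pt}}

\begin{document}
\title{Two-bridge knots, shortcuts and Gordian distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every $n\geq1$ we construct infinitely many pairs of two-bridge knots that are at most $2n$ crossing changes apart, although exactly $4n$ changes are needed if all intermediate knots must be two-bridge. For $n=1$ their Gordian distance is two, the least distance at which such a discrepancy can occur. The lower bound comes from an exact formula for the restricted distance, up to mirror image. The formula also shows that minimal diagrams are as good as arbitrary ones for unknotting through two-bridge knots.
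\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

We show that leaving the class of two-bridge knots can halve the number of crossing changes between two of its members.

\subsection{Motivation}

The \emph{Gordian distance} $d(K,K')$ is the least number of crossing changes that turn $K$ into $K'$. The unknotting number is $u(K)=d(K,U)$, where $U$ is the unknot. We count $U$ as a two-bridge knot. For two-bridge knots $K,K'$, let $d_2(K,K')$ be the least number of changes when every intermediate knot is required to be two-bridge. The diagrams remain arbitrary. Clearly $d\leq d_2$.

Dranowski, Kabkov and Tubbenhauer \cite[Section~5]{DKT} study the two-bridge knots $K_k$ with continued fraction $[3,3,3,2,k]$. They unknot both $K_k$ and $4_1\#K_k$ with three changes, and prove that three are needed for even $k$. The two sequences are of different kinds. The first edits a continued fraction, and so bounds $d_2$. The second comes from a search in inflated diagrams, and it beats the obvious sequence by one change.

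How much can an unrestricted search gain over continued fractions when both ends are two-bridge? There are two possible sources of a gain, larger diagrams and new intermediate knot types. We treat them separately.

\subsection{Contributions}

We prove the following.
\begin{itemize}
\item \textit{A factor of two at every scale.} For each $n\geq1$ there are infinitely many pairs of two-bridge knots with
\[
 d(K,K')\leq2n,\qquad d_2(K,K')=4n,
\]
see Theorem~\ref{thm:main}. For $n=1$ we get $d=2$ and $d_2=4$. No discrepancy can occur at a smaller distance.
\item \textit{The restricted distance.} Up to mirror image, $d_2$ is the least number of errors in a noncrossing matching of letters (Theorem~\ref{thm:formula}).
\item \textit{A limit for inflation.} Among the unknotting sequences that stay in the two-bridge class, a shortest one can always be found using only minimal diagrams (Theorem~\ref{thm:minimal}). For odd $k$, the case left open in \cite{DKT}, we find $d_2(K_k,U)=3$.
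\item \textit{An example from the knot tables.} The middle step of the sequence for $4_1\#K_k$ gives a second shortcut, with $d(6_1,10_{37})=2$ and $d_2(6_1,10_{37})=3$.
\end{itemize}
For $n\geq2$ we do not determine the exact Gordian distance of our pairs. We also do not determine $u(K_k)$ for odd $k$.

The closest earlier work is by Torisu \cite{To} and Darcy and Sumners \cite{DS1,DS2}. They classified single crossing changes between two-bridge knots, and our formula rests on their classification. Its matching description is a version of the cancellation norm in a free group \cite{Ji,BGKM}. Jablan and Sazdanovi\'c \cite{JS} studied unknotting in minimal diagrams for families of rational links. Brittenham and Hermiller \cite{BH1} showed that minimal diagrams do not suffice for knots in general, and Lee \cite{Lee} identified an explicit knot at which every such first step fails. These failures restrict the diagrams, whereas our lower bound allows all diagrams. The three changes for $4_1\#K_0$ are due to Brittenham and Hermiller \cite{BH2}. We have not seen the factor of two, or a discrepancy between $d$ and $d_2$ at distance two, in the literature.

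\subsection{How to read this paper}

Section~\ref{sec:background} recalls rational tangles and Tait graphs. Section~\ref{sec:restricted} computes $d_2$. Section~\ref{sec:family} states and proves the main theorem, and Section~\ref{sec:table} returns to the figure-eight sums. No proof uses a computer.

\section{Background and notation}\label{sec:background}

Knots are unoriented, and $\overline K$ is the mirror image of $K$. For rational tangles and their classification see \cite{KL}.

\subsection{Two-bridge knots}\label{subsec:twobridge}

We use continued fractions $[a_1,\dots,a_m]=a_1+1/[a_2,\dots,a_m]$. Write $N(t_1,\dots,t_m)$ for the numerator closure of the horizontal sum of the rational tangles with fractions $t_i\in\Q\cup\{\infty\}$. Put
\[
 C(a_1,\dots,a_m)=N([a_1,\dots,a_m]),\qquad L(r,s)=N(r,-s).
\]
Every two-bridge knot has the form $L(r,s)$. Applying an element of $\mathrm{PGL}_2(\Z)$ to both slopes preserves the knot if the determinant is $1$ and mirrors it otherwise. Exchanging $r$ and $s$ also mirrors it. By Schubert's classification \cite{Sch}, two such knots agree up to mirror image exactly when their unordered pairs of slopes are related by $\mathrm{PGL}_2(\Z)$.

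A \emph{twist} is an element of $\mathrm{PGL}_2(\Z)$ conjugate to $t\mapsto t+2$. Its inverse is again a twist.

\begin{Theorem}[\cite{To,DS2}]\label{thm:torisu}
Two distinct two-bridge knots differ by one crossing change if and only if they can be written as $L(r,s)$ and $L(r,\tau s)$ for a twist $\tau$.
\end{Theorem}

Equivalently, they have continued fractions, with arbitrary integer entries, that differ by two in one entry. By Schubert's classification and the identity $L(\tau r,s)=L(r,\tau^{-1}s)$, we may prescribe the presentation $L(r,s)$ of the first knot.

\subsection{Weighted Tait graphs}\label{subsec:tait}

A plane graph with rational edge weights describes a link. Its vertices are the shaded regions of a diagram. An edge of weight $t$ stands for the rational tangle of fraction $t$, whose upper and lower regions are the two ends of the edge. An edge of weight $\pm1$ is a crossing, and changing the crossing negates the weight.

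Two vertices joined by edges of weights $t_1,\dots,t_m$ describe $N(t_1,\dots,t_m)$. Passing to the other shading dualizes the graph and replaces each weight $t$ by $-1/t$. Hence a cycle with these weights describes $N(-1/t_1,\dots,-1/t_m)$.

The following standard moves and their inverses preserve the link, cf.\ \cite{GK}.
\begin{itemize}
\item \textit{Parallel move.} Two edges bounding a bigon, one of integer weight, merge into one edge. The weights add.
\item \textit{Series move.} Two edges at a bivalent vertex, one with integer reciprocal weight, merge into one edge. The reciprocal weights add.
\item \textit{Star--triangle move.} For $t\neq0,\infty$, a trivalent vertex and a triangular face are exchanged as follows.
\end{itemize}
\begin{equation}\label{eq:star}
\begin{tikzpicture}[baseline=(current bounding box.center)]
\node[v] (A) at (1.2,2) {$A$}; \node[v] (B) at (0,0) {$B$};
\node[v] (C) at (2.4,0) {$C$}; \node[v] (m) at (1.2,.75) {};
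\draw (m)--node[w,right]{$t$}(A);
\draw (m)--node[w,above left]{$1$}(B);
\draw (m)--node[w,above right]{$-1$}(C);
\node at (3.6,1) {$\longleftrightarrow$};
\begin{scope}[xshift=4.8cm]
\node[v] (A) at (1.2,2) {$A$}; \node[v] (B) at (0,0) {$B$};
\node[v] (C) at (2.4,0) {$C$};
\draw (A)--node[w,left]{$1$}(B);
\draw (A)--node[w,right]{$-1$}(C);
\draw (B)--node[w,below]{$-1/t$}(C);
\end{scope}
\end{tikzpicture}
\end{equation}
To see the last move, note that the two crossings have opposite weights. The strand joining them therefore passes over at both or under at both. Slide it across the tangle. Afterwards the other two regions next to the tangle are shaded, so its weight is $-1/t$. For $t=\pm1$ this is a Reidemeister~III move.

\section{Crossing changes through two-bridge knots}\label{sec:restricted}

We encode two-bridge knots by words in three letters and then count crossing changes by pairing the letters.

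\subsection{Words}\label{subsec:words}

Let $G\subset\mathrm{PGL}_2(\Z)$ be generated by
\[
 a(t)=\frac{t}{2t-1},\qquad b(t)=-t,\qquad c(t)=2-t.
\]
These are the reflections in the sides of the ideal triangle $\Delta$ with vertices $0,1,\infty$. We use the following standard facts. The only relations are $a^2=b^2=c^2=1$, and $G$ acts simply transitively on the triangles of the Farey tessellation. It is the kernel of reduction modulo two, and its orbits on slopes are the three parity classes. The stabilizers of $\infty$ and $0$ are
\[
 P=\langle b,c\rangle,\qquad Q=\langle a,b\rangle.
\]
The twists are exactly the $G$-conjugates of products of two different letters.

For $g\in G$ put $K(g)=L(\infty,g(0))=N(1/g(0))$. Every two-bridge knot arises this way: move one slope to $\infty$, then translate so that the other has even numerator. Since $cb(t)=t+2$ and $ab(t)=1/(2+1/t)$, we have
\begin{equation}\label{eq:even}
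 K\bigl((ab)^{z_1}(cb)^{z_2}\cdots(ab)^{z_{2m-1}}(cb)^{z_{2m}}\bigr)=C(2z_1,\dots,2z_{2m}).
\end{equation}
Let $g^*$ be the word $g$ read backwards, with $a$ and $c$ interchanged.

\begin{Lemma}\label{lem:cosets}
The knots $K(g)$ and $K(h)$ agree up to mirror image if and only if $g\in PhQ\cup Ph^*Q$.
\end{Lemma}
\begin{proof}
An element taking the ordered pair $(\infty,h(0))$ to $(\infty,g(0))$ preserves two parity classes. So it lies in $G$, hence in $P$. Such an element exists exactly when $g\in PhQ$. For the opposite order let $\iota(t)=1/t$. Then $h^*=\iota h^{-1}\iota$, and $\iota h^{-1}$ takes $(h(0),\infty)$ to $(\infty,h^*(0))$.
\end{proof}

\subsection{Matchings}\label{subsec:matchings}

A \emph{matching} of a word of even length pairs all its positions by noncrossing arcs drawn above the word. A pair is \emph{bad} if its letters differ, and we then call both letters bad. Other pairs and letters are \emph{good}. Let $\|w\|$ be the least number of bad pairs in a matching of $w$.

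The letters inside an arc are matched among themselves, and so are the letters outside it. In particular, partners occupy positions of opposite parity. This gives our counting rule:
\begin{equation}\label{eq:count}
\parbox{.8\linewidth}{If, on one side of an arc, the numbers of occurrences of some letter in odd and in even positions differ by $m$, then there are at least $m$ bad pairs.}
\end{equation}

\begin{Lemma}\label{lem:norm}
The number $\|w\|$ is the least number of twists whose product in $G$ is $w$.
\end{Lemma}
\begin{proof}
Inserting two equal adjacent letters does not increase $\|w\|$, since we can pair them. Neither does deleting them. If they were not paired with each other, join their two partners. This creates no crossing, and the new pair is bad only if one of the old pairs was. Hence $\|w\|$ depends only on the element of $G$.

Placing matchings side by side gives $\|ww'\|\leq\|w\|+\|w'\|$, and nesting gives $\|uxyu^{-1}\|\leq1$ for letters $x,y$. So a product of $m$ twists has $\|w\|\leq m$.

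Conversely, every nonempty matching pairs two adjacent letters. Deleting them leaves the group element unchanged if the pair is good, and multiplies it by a twist if the pair is bad. Induction finishes the proof.
\end{proof}

\begin{Theorem}\label{thm:formula}
Let $K=K(g)$ and $K'=K(h)$. Then
\[
 \min\bigl\{d_2(K,K'),\,d_2(K,\overline{K'})\bigr\}=\min\|p\,g\,q\,f^{-1}\|,
\]
where the minimum on the right is over $p\in P$, $q\in Q$ and $f\in\{h,h^*\}$ for which the word has even length.
\end{Theorem}
\begin{proof}
By Theorem~\ref{thm:torisu}, the knots within $d_2$-distance $m$ of $K$ are the $K(wg)$ with $w$ a product of at most $m$ twists. By Lemma~\ref{lem:cosets}, such a knot is $K'$ or $\overline{K'}$ exactly when $pwgq=f$ for some $p,q,f$. This equation says $pgqf^{-1}=pw^{-1}p^{-1}$. Now use Lemma~\ref{lem:norm}.
\end{proof}

\subsection{Minimal diagrams suffice within the class}

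Let $u_{\mathrm{BJ}}(K)$ be the length of a shortest unknotting sequence in which each change is made in a minimal diagram of the current knot. This is the weak Bernhard--Jablan number of \cite{BH1}.

\begin{Theorem}\label{thm:minimal}
Every two-bridge knot satisfies $d_2(K,U)=u_{\mathrm{BJ}}(K)$.
\end{Theorem}
\begin{proof}
A crossing change in the standard alternating diagram of $C(a_1,\dots,a_m)$, with all $a_j>0$, replaces one $a_j$ by $a_j-2$. By the flyping theorem every minimal diagram gives the same set of knots, see \cite[Lemma~2.3]{Lee}. They are all two-bridge, so $d_2(K,U)\leq u_{\mathrm{BJ}}(K)$.

For the converse it suffices to find, for $K\neq U$, such a change that lowers $d_2(K,U)$. Write $K=K(g)$ up to mirror image, with $g$ shortest in $PgQ$. Then $g=g_1\cdots g_\ell$ is reduced, $g_1=a$ and $g_\ell=c$. By Theorem~\ref{thm:formula}, some word $pgq$ has a matching with $d_2(K,U)$ bad pairs.

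If two letters of $g$ are partners, then two adjacent letters of $g$ are partners. They form a bad pair, which we delete. Otherwise $g_1$ is paired into $p$ or $g_\ell$ is paired into $q$. In the first case the pair is bad, as $p$ contains no $a$. Delete it and regard $g_2\in P$ as part of $p$. The second case is symmetric. In all cases, removing two adjacent letters $g_ig_{i+1}$ from $g$ gives a word $g'$ with $d_2(K(g'),U)<d_2(K,U)$.

It remains to recognize this step in the diagram. The triangles $g_1\cdots g_j\Delta$, for $0\leq j\leq\ell$, are those crossed by the geodesic from $\infty$ to $g(0)$. They form fans whose sizes are the entries of the positive continued fraction of $1/g(0)$, cf.\ \cite{HT}. The element $g'g^{-1}$ is the twist about the common vertex of the $i$th and $(i+1)$st sides crossed. It turns the fan at this vertex back by two triangles, which subtracts two from the corresponding entry.
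\end{proof}

For the knots $K_k=C(3,3,3,2,k)$ of \cite{DKT} the count is short.

\begin{Proposition}
For odd $k\geq1$ we have $d_2(K_k,U)=3$. Thus two changes could unknot $K_k$ only by way of a knot of bridge number at least three.
\end{Proposition}
\begin{proof}
The upper bound is the sequence to $C(3,-1,1,2,k)=U$ from \cite{DKT}. The word
\[
 g=a_1c_2a_3b_4a_5b_6c_7b_8c_9a_{10}c_{11}\,(bc)^{(k-1)/2},
\]
in which subscripts only record positions, has $g(0)=(53k+23)/(76k+33)$. So it represents $K_k$ up to mirror image. In any matching of $pgq$ we find three bad letters in odd positions of $g$. These lie in different pairs.

If $a_3$ or $a_5$ is paired into $q$, then $c_7,c_9,c_{11}$ are bad. Suppose neither is. If one of them is paired with $a_{10}$, then the other is bad, and so are $c_7,c_9$. Otherwise both are bad. Then either $a_1$ is bad, or its arc encloses $c_7,c_9$ and only one $c$ in even position.
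\end{proof}

\section{A family of shortcuts}\label{sec:family}

We cut a continued fraction in the middle and reverse both halves. Within the two-bridge class each half has to be paid for separately. Outside the class the same crossing changes serve both.

\subsection{The family}

Fix $n\geq1$. For sequences $\bx=(x_0,\dots,x_n)$ and $\by=(y_0,\dots,y_n)$ of positive integers put
\[
 R(\bx,\by)=C(2x_0,2,2x_1,\dots,2,2x_n,\;2y_0,2,2y_1,\dots,2,2y_n).
\]
This is a knot by \eqref{eq:even}. Write $\bx^r$ and $\by^r$ for the reversed sequences. Let $X_i=x_0+\dots+x_{i-1}$ and $X=X_{n+1}$, and define $Y_i$ and $Y$ in the same way. We call $(\bx,\by)$ \emph{spaced} if the $4n+3$ numbers
\[
 0,\quad X,\quad Y,\qquad X_i,\quad X-X_i,\quad Y_i,\quad Y-Y_i\qquad(1\leq i\leq n)
\]
differ pairwise by at least $5n$.

\begin{Theorem}\label{thm:main}
Let $K=R(\bx,\by)$ and $K'=R(\bx^r,\by^r)$. Then $d(K,K')\leq2n$. If $(\bx,\by)$ is spaced, then $d_2(K,K')=4n$. If moreover $n=1$, then $d(K,K')=2$.
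\end{Theorem}

\begin{Example}
For every integer $M\geq5n$ the sequences
\[
 \bx=M\cdot(1,8,\dots,8,2),\qquad \by=M\cdot(6,8,\dots,8,7),
\]
each with $n-1$ eights, are spaced. Indeed, after division by $M$ the seven kinds of numbers above have residues $0,3,5,1,2,6,7$ modulo eight. The crossing numbers grow with $M$, so we get infinitely many pairs for each $n$. For $n=1$ and $M=5$ the knots are
\[
 C(10,2,20,60,2,70)\quad\text{and}\quad C(20,2,10,70,2,60).
\]
\end{Example}

We construct the short sequence in Section~\ref{subsec:upper} and prove the lower bound in Section~\ref{subsec:lower}.

\subsection{Two changes do the work of four}\label{subsec:upper}

Join two vertices by edges of weights $\alpha$ and $\beta$, and also by a path of two edges of weights $1/\gamma$ and $1/\delta$. Call the resulting link $E(\alpha,\beta;\gamma,\delta)$. The plane embedding does not matter. Any two embeddings differ by a homeomorphism of the sphere, and reflecting a Tait graph corresponds to turning the link over. By the parallel and series moves we may transfer an integer from $\alpha$ to $\beta$, or from $\gamma$ to $\delta$. Also
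\[
 E(\alpha,0;\gamma,0)=E(0,\alpha;0,\gamma)=N(\alpha,1/\gamma).
\]

\begin{Lemma}\label{lem:double}
Let $\alpha,\beta,\gamma,\delta$ be positive rational numbers with $\alpha,\gamma<\frac12$. Define
\[
 \frac1{\alpha'}=\frac1\alpha-2,\qquad \frac1{\beta'}=\frac1\beta+2,\qquad
 \frac1{\gamma'}=\frac1\gamma-2,\qquad \frac1{\delta'}=\frac1\delta+2.
\]
Then two crossing changes turn $E(\alpha,\beta;\gamma,\delta)$ into $E(\alpha',\beta';\gamma',\delta')$.
\end{Lemma}
\begin{proof}
Take the complete graph on vertices $1,2,3,4$. Give the edges $13$ and $24$ the same weight $\eps=\pm1$, and give the other four the weights
\[
 w_{34}=\frac{\alpha}{1-\alpha},\qquad w_{12}=-1-\frac1\beta,\qquad
 w_{14}=\frac1\gamma-1,\qquad w_{23}=-\frac{\delta}{1+\delta}.
\]
The links for $\eps=1$ and $\eps=-1$ differ by two crossing changes. We simplify both at once, see Figure~\ref{fig:double}.

Split an edge of weight $-\eps$ off the edge $12$. It bounds a triangular face with $13$ and $23$. Replace this face by a star with center $m$, using \eqref{eq:star} with $A=1$. Vertex $2$ is now trivalent, with weights $w_{12}+\eps$, $\eps$ and $-\eps$. Replace its star by a triangle, again with $A=1$. Two parallel moves and a series move at vertex $3$ give the last graph in the figure.

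In that graph the two edges from $4$ to $m$ have reciprocal weights
\[
 \frac1{w_{34}}+\eps=\frac1\alpha+(\eps-1),\qquad -w_{12}-\eps=\frac1\beta-(\eps-1).
\]
The path through vertex $1$ has weights
\[
 w_{14}+\eps=\frac1\gamma+(\eps-1),\qquad -\frac1{w_{23}}-\eps=\frac1\delta-(\eps-1).
\]
The two values of $\eps$ give the two links in the statement.
\end{proof}

\begin{figure}[ht]\centering
\begin{tikzpicture}[scale=.95]
\node[v] (a) at (0,0) {$1$}; \node[v] (c) at (3.6,0) {$3$};
\node[v] (d) at (1.8,3) {$4$}; \node[v] (b) at (1.8,1.15) {$2$};
\draw (a)--node[w,below]{$\eps$}(c);
\draw (b)--node[w,right]{$\eps$}(d);
\draw (a)--node[w,sloped,above]{$w_{12}$}(b);
\draw (b)--node[w,sloped,above]{$w_{23}$}(c);
\draw (d)--node[w,sloped,above]{$w_{34}$}(c);
\draw (a)--node[w,sloped,above]{$w_{14}$}(d);
\node at (4.4,1.5) {$\longrightarrow$};
\begin{scope}[xshift=5.2cm]
\node[v] (a) at (0,0) {$1$}; \node[v] (m) at (3.6,0) {$m$};
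\node[v] (d) at (1.8,3) {$4$}; \node[v] (b) at (1.8,1.15) {$2$};
\node[v] (c) at (2.7,1.5) {$3$};
\draw (a)--node[w,below]{$-1/w_{23}$}(m);
\draw (b)--node[w,right]{$\eps$}(d);
\draw (a)--node[w,sloped,above]{$w_{12}+\eps$}(b);
\draw (b)--node[w,sloped,below]{$-\eps$}(m);
\draw (d)--node[w,sloped,above]{$w_{34}$}(c);
\draw (c)--node[w,sloped,above]{$\eps$}(m);
\draw (a)--node[w,sloped,above]{$w_{14}$}(d);
\node at (4.4,1.5) {$\longrightarrow$};
\end{scope}
\begin{scope}[xshift=10.4cm]
\node[v] (a) at (0,0) {$1$}; \node[v] (m) at (3.6,0) {$m$};
\node[v] (d) at (1.8,3) {$4$};
\draw (a)--node[w,below]{$-1/w_{23}-\eps$}(m);
\draw (a)--node[w,sloped,above]{$w_{14}+\eps$}(d);
\draw (d)--node[w,sloped,below]{$-1/(w_{12}+\eps)$}(m);
\draw (d) to[bend left=30] node[w,sloped,above]{$1/(1/w_{34}+\eps)$}(m);
\end{scope}
\end{tikzpicture}
\caption{Two star--triangle moves. The crossing changes negate $\eps$ in the left graph.}
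\label{fig:double}
\end{figure}

\begin{Remark}
The isotopy in this proof is not new. Such links on Conway's polyhedron $6^*$ are known to be arborescent, see \cite{BS}. We arrived at the lemma through the symmetries of the minimally twisted chain links in \cite{MPR}. A special case is related to the Eudave-Mu\~noz knots of unknotting number one in \cite{GL}. What we need is that the lemma can be iterated.
\end{Remark}

\begin{Proposition}\label{prop:upper}
For all $\bx,\by$, the knots $R(\bx,\by)$ and $R(\bx^r,\by^r)$ satisfy $d\leq2n$ and $d_2\leq4n$.
\end{Proposition}
\begin{proof}
For odd $m$ and positive entries we have
\begin{equation}\label{eq:ladder}
 N([a_m,\dots,a_1],1/t)=N([a_1,\dots,a_m,t]).
\end{equation}
Indeed, expand the first edge into a ladder by parallel and series moves, and collapse the ladder from its other end. Hence $R(\bx,\by)=E(\alpha,0;\gamma,0)$ with $\alpha=[2x_n,2,\dots,2,2x_0]$ and $\gamma=[2y_0,2,\dots,2,2y_n]$.

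We follow the first two entries. For $0\leq i\leq n$ put
\[
 \alpha_i=1/[2,2x_{i-1},\dots,2,2x_0],\qquad \beta_i=[2x_i,2,\dots,2,2x_n],
\]
where $\alpha_0=0$. Transferring the integer $2x_n$ turns $(\alpha,0)$ into $(\alpha_n,\beta_n)$. For $i\geq1$ we have $0<\alpha_i<\frac12$, and the rule of Lemma~\ref{lem:double} gives
\[
 \alpha_i'=2x_{i-1}+\alpha_{i-1},\qquad \beta_i'=\beta_{i-1}-2x_{i-1}.
\]
Another transfer leads to $(\alpha_{i-1},\beta_{i-1})$. The last two entries behave in the same way, with $\by^r$ in place of $\bx$, and one application of the lemma advances both pairs.

After $n$ applications, and so $2n$ changes, we reach $E(0,\beta;0,\delta)$ with $\beta=[2x_0,2,\dots,2,2x_n]$ and $\delta=[2y_n,2,\dots,2,2y_0]$. By \eqref{eq:ladder} this is $R(\bx^r,\by^r)$.

For the second bound, replace the $2n$ separating entries $2$ by $0$, one at a time. This takes either knot to $C(2X,2Y)$ through two-bridge knots.
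\end{proof}

\subsection{Why two-bridge sequences need twice as many}\label{subsec:lower}

By \eqref{eq:even}, the knot $R(\bx,\by)$ is represented by
\[
 g(\bx,\by)=\underbrace{(ab)^{x_0}\,cb\,(ab)^{x_1}\cdots cb\,(ab)^{x_n}}_{\text{first half}}\;
 \underbrace{(cb)^{y_0}\,ab\,(cb)^{y_1}\cdots ab\,(cb)^{y_n}}_{\text{second half}}.
\]
All letters $a$ and $c$ in this word occupy odd positions. We call the $n$ letters $c$ in the first half and the $n$ letters $a$ in the second half \emph{separators}. The spacing forces each separator to cost a crossing change of its own.

\begin{Proposition}\label{prop:lower}
If $(\bx,\by)$ is spaced, then $d_2(R(\bx,\by),R(\bx^r,\by^r))\geq4n$.
\end{Proposition}
\begin{proof}
Put $g=g(\bx,\by)$. We have $g(\bx^r,\by^r)^*=b\,g(\by,\bx)\,b$ and $b\in P\cap Q$. By Theorem~\ref{thm:formula}, it therefore suffices to consider matchings of
\[
 p\,g\,q\,f^{-1},\qquad f\in\{g(\bx^r,\by^r),\,g(\by,\bx)\},
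\]
where $p$ is a word in $b,c$ and $q$ is a word in $a,b$. There are $4n$ separators in $g$ and $f^{-1}$ together. Suppose a matching has fewer than $4n$ bad pairs. Then some separator $z$ has a partner $z'$ that is either the same letter or another separator.

First let $z$ be the $i$th letter $c$ in the first half of $g$. Exactly $X_i$ letters $a$ precede it. Its partner does not lie in $q$, which leaves three cases.
\begin{itemize}
\item \textit{The partner lies in $p$.} The arc encloses $X_i\geq5n$ letters $a$, all in positions of one parity.
\item \textit{The partner lies in $g$.} The arc encloses a complete block $(ab)^{x_j}$, and $x_j=X_{j+1}-X_j\geq5n$. Again all enclosed letters $a$ have positions of one parity.
\item \textit{The partner lies in $f^{-1}$.} Outside the arc lie $p$, the part of $g$ before $z$, and the reverse of the part of $f$ before $z'$. Let $Z$ count the letters $a$ in this part of $f$. If $z'$ is in the first half of $f$, then $Z=X-X_j$ or $Z=Y_j$ with $1\leq j\leq n$. If it is in the second half, then $Z=X+j$ or $Z=Y+j$ with $0\leq j\leq n$. The spacing gives $|X_i-Z|\geq4n$. Outside the arc, the numbers of letters $a$ in odd and in even positions differ by $|X_i-Z|$ or by $X_i+Z$.
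\end{itemize}
In each case \eqref{eq:count} gives at least $4n$ bad pairs, a contradiction.

If $z$ lies in the first half of $f$, the same count applies with the roles of $f$ and $g$ exchanged. If $z$ lies in a second half, count letters $c$ from the right-hand ends of $g$ and $f$, and use the side of the arc containing $q$ in the third case. This compares partial sums of $\by^r$ with partial sums of $\by$ or $\bx^r$, which the spacing also separates.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower} give the first two assertions of Theorem~\ref{thm:main}. A sequence of at most one change has no intermediate knot, so $d_2=4$ implies $d\geq2$. This proves the last assertion.

\section{A shortcut inside the figure-eight sums}\label{sec:table}

The knots in Theorem~\ref{thm:main} are large. The marked diagram in \cite[Section~5]{DKT}, which extends that of \cite{BH2}, leads to a pair in the knot tables.

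\subsection{The middle crossing change}

Let $\Gamma_\pm(y)$ be the wheel with hub $o$ and rim vertices $h,p,q,r$, in this order, with weights
\[
 oh=y,\quad op=-1,\quad oq=\tfrac12,\quad or=1,\qquad
 hp=pq=-1,\quad q r=\tfrac12,\quad rh=\pm1.
\]
We read this graph off crossings $0$ to $8$ of the diagram in \cite{DKT}, after its first change. The edge $rh$ is the second change, and $y$ replaces the rest of the diagram.

\begin{Lemma}\label{lem:wheel}
For rational $y\notin\{0,3,-\frac12,-\frac13\}$, the graphs $\Gamma_-(y)$ and $\Gamma_+(y)$ describe, respectively,
\[
 N\Bigl(-\frac12,\frac25,\frac1{3-y}\Bigr)\qquad\text{and}\qquad
 N\Bigl(-\frac12,\frac25,\frac y{3y+1}\Bigr).
\]
\end{Lemma}
\begin{proof}
In the notation of \eqref{eq:star}, write $v\to ABC$ for replacing the star at $v$ by a triangle, and $ABC\to v$ for the inverse move. Each row below lists all weights after the move and the subsequent parallel and series moves. For $\Gamma_-(y)$ we get the following.
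\[
\begin{array}{@{}ll@{}}
\toprule
r\to qoh & oh=y-2,\ oq=\frac32,\ op=hp=pq=qh=-1\\[2pt]
oqp\to m & oh=y-2,\ oq=\frac12,\ om=mq=1,\ mh=-\frac12,\ qh=-1\\[2pt]
q\to omh & oh=y-3,\ om=2,\ mh=-\frac52\\
\bottomrule
\end{array}
\]
The last graph is a cycle and describes the first link.

In $\Gamma_+(y)$ we first subdivide $oq$ by a vertex $t$, so that $ot=tq=1$.
\[
\begin{array}{@{}ll@{}}
\toprule
q\to rtp & oh=y,\ ot=or=rt=rh=1,\ op=rp=hp=-1,\ tp=-2\\[2pt]
otp\to s & oh=y,\ os=st=or=rt=rh=1,\ sp=tp=rp=hp=-1\\[2pt]
t\to srp & oh=y,\ os=sr=or=rh=1,\ sp=rp=-2,\ hp=-1\\[2pt]
hrp\to m & om=\frac y{2y+1},\ os=sr=or=rm=1,\ sp=-1,\ pm=-2\\[2pt]
s\to orp & om=\frac y{2y+1},\ or=2,\ rm=1,\ op=rp=-1,\ pm=-2\\[2pt]
rmp\to j & \text{three edges $oj$, of weights $-\frac12$, $\frac25$ and $\frac y{3y+1}$}\\
\bottomrule
\end{array}
\]
In the fourth row the two edges at the bivalent vertex $p$ have been exchanged by series moves. The last graph describes the second link.
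\end{proof}

\begin{Remark}
This recovers the three changes of \cite{DKT,BH2}. One change in the tangle $-\frac12$ turns the first link into $4_1\#N(y-3)$. In the second link, the change
\begin{equation}\label{eq:twofifths}
 \tfrac25=[1,-2,3]\longmapsto[1,0,3]=4
\end{equation}
gives $N(\frac72,\frac y{3y+1})=N(y,\frac7{23})$. For $y=-(7k+3)/(23k+10)$ these two ends are $4_1\#K_k$, up to mirror image, and the unknot.
\end{Remark}

\subsection{A pair from the knot tables}

\begin{Proposition}
The knots $6_1=C(4,2)$ and $10_{37}=C(2,3,3,2)$ have $d=2$ and $d_2=3$.
\end{Proposition}
\begin{proof}
The knot $10_{37}$ is amphichiral, so mirror conventions do not matter. Take $y=2$ in Lemma~\ref{lem:wheel}. The first link is $N(\frac12,\frac25)=6_1$, and \eqref{eq:twofifths} turns the second into $N(\frac{53}{23})=10_{37}$. Hence $d\leq2$. The sequence $10_{37}\to C(3,2)\to U\to6_1$ gives $d_2\leq3$. It remains to prove $d_2\geq3$, which also excludes $d\leq1$.

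The knots $10_{37}$ and $6_1$ are represented by
\[
 g=a_1c_2b_3c_4b_5a_6b_7a_8c_9\qquad\text{and}\qquad f=a_1'b_2'a_3'b_4'c_5',
\]
since $g(0)=\frac{30}{53}$ and $f(0)=\frac29$. Subscripts and primes only name positions. As $g^*=g$, Theorem~\ref{thm:formula} lets us restrict to matchings of $pgqf^{-1}$. Suppose one has at most two bad pairs.

We claim that $a_1$ is bad or paired into $f^{-1}$. There are three other possibilities.
\begin{itemize}
\item If $a_1$ is paired with $a_8$, then $c_2,c_4,a_6$ lie in three bad pairs.
\item If it is paired with $a_6$, then $c_2,c_4$ lie in two bad pairs inside the arc. The letters $a_8,c_9$ cannot both be good, since their arcs would cross.
\item If it is paired into $q$, then either $c_9$ is paired with one of $c_2,c_4$, or $c_2,c_4,c_9$ are all bad. In the first case the other $c$ and $a_6,a_8$ lie in three bad pairs. In the second, having only two bad pairs would force $c_9$ to be paired with $c_2$ or $c_4$, which is absurd.
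\end{itemize}
By symmetry, $c_9$ is also bad or paired into $f^{-1}$. Note that $a_1',a_3',c_5'$ have positions of one parity.

Suppose this parity is that of $a_1$ and $c_9$. Then these two letters are bad, so $a_1'$ and $c_5'$ must be good. The partner of $c_5'$ is $c_2$, $c_4$ or a letter of $p$. The partner of $a_1'$ is $a_6$, $a_8$ or a letter of $q$. These arcs cross.

Suppose the parity is the opposite one. Then $c_2,c_4$ can be good only by pairing into $p$, and $a_6,a_8$ only by pairing into $q$. An arc of the first kind encloses a bad pair containing $a_1$. An arc of the second kind encloses a bad pair containing $c_9$. If arcs of one kind are absent, the two corresponding letters are bad, and we get at least three bad pairs in all. So both kinds occur. Then $a_1'$ and $c_5'$ must be good, which pairs $a_1'$ into $q$ and $c_5'$ into $p$. These arcs cross as well.
\end{proof}

\begin{Remark}
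The supremum of $d_2/d$ over pairs of distinct two-bridge knots is at least two, even if we consider only pairs with large $d_2$. We do not know whether it is finite.
\end{Remark}

\end{document}
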